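# On Few Masking Rates and the Marginal Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-marginal likelihood of an observation with $D$ tokens is the sum of its masked pre-training scores over all $D$ mask sizes. This paper shows that latent variable models need far fewer sizes. Suppose the tokens are independent given a latent variable and carry at most $J$ nats of Rényi information about it. Then $(1+J)\,\mathrm{polylog}(D/\varepsilon)$ mask sizes, with positive weights that do not depend on the model, give the log-marginal likelihood of a sample from the model with mean absolute error $\varepsilon$. The resulting count, $\widetilde O(\min\{1+J,D\})$, is optimal up to logarithmic factors. Earlier bounds concern only the average over observations and grow linearly in $1/\varepsilon$. The proof rests on a switching lemma for Bayesian posteriors.

## 1 Introduction

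Masked pre-training (MPT) fits a model by hiding some tokens and predicting them from the others (Devlin et al., 2019). Moreno-Muñoz, Recasens and Hauberg (2023), building on Fong and Holmes (2020), gave it a Bayesian meaning: the MPT scores at mask sizes $1,\dots,D$ add up to the log-marginal likelihood (LML). Their identity uses every size, while BERT uses one.

The theory of masked diffusion covers part of the ground in between. Averaged over observations, the score is monotone in the mask size and can be approximated by a step function. For a mixture of $N$ product distributions, the bounds of Chen, Cong and Li (2025) then give the *expected* LML to accuracy $\varepsilon$ from $O(\varepsilon^{-1}\log N\log D)$ sizes. This does not control the LML of a given observation, and it saves nothing once $\varepsilon\le 1/D$. We therefore ask: *How many masking rates does the marginal likelihood need?*

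**In this paper**, we answer the question up to logarithmic factors for models with conditionally independent tokens. The number is governed by the information in the latent variable, with polylogarithmic dependence on $D$ and $1/\varepsilon$. A mixture with $N$ components needs $\widetilde O(\log N)$ sizes. A variational autoencoder (VAE) with $K$ latent dimensions and a Lipschitz decoder needs $\widetilde O(K)$.

**Our proof** shows that the score curve of a typical observation is extremely close to a piecewise polynomial with few pieces. The difficulty is that a single token can change the posterior completely, which defeats a direct Taylor expansion. We adapt the idea of Håstad's (1986) switching lemma: reveal such tokens, gain from their small probability, and continue with the updated posterior.

## 2 Masked pre-training

Let $x=(x_1,\dots,x_D)$, with $D\ge2$. A mask $\mathcal M\subseteq\{1,\dots,D\}$ leaves its complement $\mathcal R$ visible. The score of a model $p$ at mask size $M$ is

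$$
\mathcal S(x;M)=\frac1M\,\mathbb E_{|\mathcal M|=M}\sum_{j\in\mathcal M}\log p(x_j\mid x_{\mathcal R}),
$$

where the mask is uniform among sets of size $M$. Put $f(r)=\mathbb E_{|\mathcal R|=r}\log p(x_{\mathcal R})$ and $\Delta f(r)=f(r+1)-f(r)$. Adding a uniform masked index to a uniform visible set gives a uniform set with one more element. Hence

$$
\mathcal S(x;D-r)=\Delta f(r),\qquad \log p(x)=\sum_{M=1}^D\mathcal S(x;M). \tag{1}
$$

The second equation is Proposition 1 of Moreno-Muñoz et al. (2023).

A *schedule* is a vector $\omega\in[0,\infty)^D$ with $\sum_M\omega_M=D$. Its objective is

$$
\mathcal L^\omega_p(x)=\sum_{M=1}^D\omega_M\,\mathcal S(x;M).
$$

Up to the factor $D$, this is ordinary MPT with size $M$ drawn with probability $\omega_M/D$. The schedule *uses* the sizes with $\omega_M>0$.

## 3 A sparse identity, theory and analysis

**Marginal likelihood.** We consider models of the form

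$$
p(x)=\int\prod_{j=1}^Dp_j(x_j\mid z)\,\pi(\mathrm dz). \tag{2}
$$

The latent and token spaces are standard Borel, and the $p_j$ are jointly measurable densities with respect to $\sigma$-finite measures. Tokens may be discrete or continuous. We assume no smoothness, identifiability or bound on likelihood ratios.

**Latent information.** For $(Z,X)$ drawn from the model, define

$$
J(p)=2\log\mathbb E\sqrt{\frac{p(X\mid Z)}{p(X)}} .
$$

This is the Rényi divergence of order $3/2$ between the law of $(Z,X)$ and the product of its marginals. It is at least the Shannon information $I(Z;X)$. Throughout, $C$ denotes a universal constant whose value may change.

> **Proposition 1.** Let $D\ge2$, $J\ge0$, $\varepsilon\in(0,1)$ and $\Lambda=\log(2D/\varepsilon)$. There is a schedule $\omega$, depending only on $(D,J,\varepsilon)$, that uses at most
> $$C\,(J+\Lambda)\,\Lambda^4\log D$$
> mask sizes and satisfies
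> $$\mathbb E_{x\sim p}\Big|\log p(x)-\sum_{M=1}^D\omega_M\,\mathcal S(x;M)\Big|\le\varepsilon$$
> for every model (2) with $J(p)\le J$.
>
> *Proof:* Appendix A.

The schedule is simple to construct. We split the sizes into blocks whose lengths are proportional to their distance from the nearer end of the range. On each block we choose $O(\Lambda)$ nonnegative weights that sum low-degree polynomials exactly.

The absolute value in Proposition 1 is inside the expectation. Thus, for a dataset $\mathcal D$ drawn from the model, accuracy $\varepsilon\delta/|\mathcal D|$ gives the LML of every observation, and of the whole dataset, to within $\varepsilon$ with probability at least $1-\delta$. The added cost is polylogarithmic in $|\mathcal D|/\delta$.

**Other data distributions and gradients.** During training the data follow some law $p_*$ that differs from the model. The mild dependence on $\varepsilon$ leaves room for this.

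> **Corollary 1.** Let $A\ge0$. With $\Lambda$ replaced by $A+\log(2D/\varepsilon)$ in the count above, there is a schedule such that
> $$\mathbb E_{x\sim p_*}\big|\log p(x)-\mathcal L^\omega_p(x)\big|\le\varepsilon$$
> whenever $J(p)\le J$ and $\int p_*^2/p\le e^A$.
>
> Suppose these two conditions hold for the models $p_{\theta+yu}$, $0\le y\le\tau$. Suppose also that every $\log p_{\theta+yu}(x_{\mathcal R})$ is $C^2$ in $y$, with $\mathbb E_{p_*}|\partial_y^2\log p_{\theta+yu}(x_{\mathcal R})|\le\kappa$. Then the directional derivatives satisfy
> $$\mathbb E_{p_*}\big|\partial_u\log p_\theta(x)-\partial_u\mathcal L^\omega_{p_\theta}(x)\big|\le 2\varepsilon/\tau+2D\kappa\tau .$$
>
> *Proof:* Appendix B.

In particular, over any family of models that meets the two conditions and has integrable LML, a maximizer of the expected sparse objective maximizes the expected LML to within $2\varepsilon$.

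### 3.1 Formal results in standard latent variable models

> **Proposition 2.** (a) If $z$ takes $N$ values, then $J(p)\le\log N$.
>
> (b) Let $z\sim\mathcal N(0,I_K)$ and $p(x\mid z)=\exp\{\langle\xi(z),T(x)\rangle-\psi(\xi(z))\}$. Assume that the log-partition function $\psi$ is finite everywhere with $\nabla^2\psi\preceq I$, and that $\xi$ is $\lambda$-Lipschitz. Then
> $$J(p)\le K+\tfrac K2\log(1+\lambda^2).$$
>
> *Proof:* Appendix B.

Part (b) covers Bernoulli and categorical decoders, where $\xi$ is the vector of logits. It also covers Gaussian decoders with variance $\sigma_0^2$, where $\xi$ is the mean divided by $\sigma_0$. Probabilistic PCA (Tipping and Bishop, 1999) is the linear case, with $\lambda=\|W\|/\sigma_0$. When $\lambda$ is polynomial in $D$, each of these models needs only $K\,\mathrm{polylog}(D/\varepsilon)$ mask sizes.

### 3.2 Optimality

The next result shows that the dependence on $J$ is nearly optimal, that Shannon information would not suffice, and that some averaging over $x$ is unavoidable. An *estimator from a set $\mathcal I$ of sizes* is any function, linear or not, of the scores $(\mathcal S(x;M))_{M\in\mathcal I}$. Its error is its mean absolute deviation from $\log p(x)$ under $x\sim p$.

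> **Proposition 3.** (a) If an estimator from $\mathcal I$ has error below $\frac12\log D$ for all models (2) with $J(p)\le J$, then
> $$|\mathcal I|\ge\min\{D,\lfloor J/\log(2D)\rfloor\}.$$
>
> (b) Let $I_0\ge1$ and $0<\varepsilon\le1/5$. If it has error at most $\varepsilon$ for all models (2) with $I(Z;X)\le I_0$, then
> $$|\mathcal I|\ge\min\{D,\lfloor (I_0-1)/(3\varepsilon)\rfloor\}.$$
>
> (c) Let $\omega\in\mathbb R^D$. If $|\log p(x)-\sum_M\omega_M\mathcal S(x;M)|$ is uniformly bounded over all two-component mixtures (2) on $\{0,1\}^D$ and all $x$ with $p(x)>0$, then $\omega_M=1$ for every $M$.
>
> *Proof:* Appendix C.

Together with (1), Propositions 1 and 3(a) show that the optimal number of mask sizes is $\min\{1+J,D\}$, up to factors polylogarithmic in $D/\varepsilon$.

## 4 Related work

Averaging the chain rule over orders is the basis of order-agnostic autoregressive models (Uria et al., 2014; Hoogeboom et al., 2022) and of masked diffusion objectives (Ou et al., 2025). Fong and Holmes (2020) used it to relate the LML to cross-validation, and Moreno-Muñoz et al. (2023) carried their result over to masked tokens. All of these identities involve the full range of sizes. Cai and Shi (2026) show that schedules which always leave a large context can be nearly blind to mode weights. In line with this, our schedule keeps all of the largest mask sizes.

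The closest quantitative work concerns parallel sampling. Chen, Cong and Li (2025) and Lavenant and Zanella (2025) identify the sampling error with the Riemann error of the expected score curve. Chen et al. obtain error $\varepsilon$ with at most $2+(1+\log D)(1+\lceil\mathrm{DTC}/\varepsilon\rceil)$ nodes. Here DTC is the dual total correlation, which is at most $I(Z;X)$ for discrete models (2). Dmitriev, Huang and Wei (2026) and Wainwright (2026) give sampling guarantees under finer measures of dependence. Proposition 1 differs from these bounds in controlling individual observations and in replacing $1/\varepsilon$ by a power of its logarithm. Its hypothesis is stronger than a bound on DTC, and Proposition 3(b) shows that a stronger hypothesis is needed.

Several tools are borrowed. The recursion in Lemma 1 is modelled on Håstad (1986), whose lemma Linial, Mansour and Nisan (1993) used to obtain low-degree approximations of Boolean circuits. The replica formula (A.1) is standard in spin glass theory (Talagrand, 2011). Lemma 2 is a Hellinger concentration argument of the kind used for posterior contraction (Ghosal et al., 2000). Positive quadrature rules with few nodes go back to Tchakaloff (1957). Chen et al. (2025) already used maximum distance separable codes for lower bounds, as we do in Proposition 3(a,b).

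## 5 Discussion and outlook

For latent variable models, the sum over all masking rates can be replaced by a short weighted sum. Its length is set by the latent information, and one choice of weights serves all models with a given bound on that information.

**Limitations.** The constants are large and the logarithmic powers are not optimized, so the bound gives no saving at the length $D=512$ used by BERT. We count mask sizes. Each score is still an exact average over masks, and we do not analyze its Monte Carlo estimation. The result evaluates likelihoods and does not provide a sampler. The count in Corollary 1 is polynomial in the mismatch $A$, so it is uninformative for models very far from the data.

**Relevance for large masked models.** The schedule is dense near both ends of the range of masking rates and sparse in the middle. The guarantee applies to predictors that are the conditionals of a model (2). An unconstrained transformer need not have this form.

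**Relevance for Bayesian models.** Read $z$ as a parameter and the $x_j$ as data points. Then $\mathcal S(x;M)$ is the leave-$M$-out cross-validation score. Under the prior predictive law, Proposition 1 reduces the $D$ scores in the identity of Fong and Holmes to $\widetilde O(1+J)$, including for singular models.

## References

- Cai, Y. and Shi, J. Q. (2026). An identifiability theory of masked prediction: mode blindness and mask schedules. arXiv:2608.01383.
- Chen, S., Cong, K. and Li, J. (2025). Optimal inference schedules for masked diffusion models. arXiv:2511.04647.
- Devlin, J., Chang, M.-W., Lee, K. and Toutanova, K. (2019). BERT: pre-training of deep bidirectional transformers for language understanding. *NAACL*.
- Dmitriev, D., Huang, Z. and Wei, Y. (2026). Efficient sampling with discrete diffusion models: sharp and adaptive guarantees. arXiv:2602.15008.
- Fong, E. and Holmes, C. (2020). On the marginal likelihood and cross-validation. *Biometrika* 107.
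- Ghosal, S., Ghosh, J. K. and van der Vaart, A. (2000). Convergence rates of posterior distributions. *Annals of Statistics* 28.
- Håstad, J. (1986). Almost optimal lower bounds for small depth circuits. *STOC*.
- Hoogeboom, E. et al. (2022). Autoregressive diffusion models. *ICLR*.
- Lavenant, H. and Zanella, G. (2025). Error bounds and optimal schedules for masked diffusions with factorized approximations. Preprint.
- Linial, N., Mansour, Y. and Nisan, N. (1993). Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM* 40.
- Moreno-Muñoz, P., Recasens, P. G. and Hauberg, S. (2023). On masked pre-training and the marginal likelihood. arXiv:2306.00520.
- Ou, J. et al. (2025). Your absorbing discrete diffusion secretly models the conditional distributions of clean data. *ICLR*.
- Talagrand, M. (2011). *Mean Field Models for Spin Glasses*. Springer.
- Tchakaloff, V. (1957). Formules de cubatures mécaniques à coefficients non négatifs. *Bulletin des Sciences Mathématiques* 81.
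- Tipping, M. and Bishop, C. (1999). Probabilistic principal component analysis. *JRSS B* 61.
- Uria, B., Murray, I. and Larochelle, H. (2014). A deep and tractable density estimator. *ICML*.
- van Erven, T. and Harremoës, P. (2014). Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory* 60.
- Wainwright, M. J. (2026). The data geometry of masking diffusion: certified-optimal schedules via unmasking growth complexity. arXiv:2608.13520.

---

# Appendix

## A Proof of Proposition 1

Section A.1 proves the switching lemma. Section A.2 restricts the marginal likelihood to latent values near the true one. Section A.3 bounds high-order differences of the restricted curve, and Section A.4 builds the schedule. For a family of functions $(u_i)$ and an index set $U$, we write $u_U=\prod_{i\in U}u_i$.

### A.1 A switching lemma for posteriors

Let $\mathcal Z$ be a measurable space with a distinguished point $*$. We consider finite measures $\nu$ with $\nu(\{*\})>0$. Define

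$$G_q(\nu)=(\nu/\nu(\mathcal Z))^{\otimes q}.$$

We write $\|\cdot\|$ for the total variation norm, so that probability measures have norm one.

For a functional $\Phi$ of $\nu$, a function $\ell\ge0$ with $\ell(*)=1$, and a bounded function $a$, set

$$
T_\ell\Phi(\nu)=\Phi(\ell\nu),\qquad \partial_a\Phi(\nu)=\frac{\mathrm d}{\mathrm dy}\Phi\big((1+ya)\nu\big)\Big|_{y=0}.
$$

We only apply products of these operators to $G_q$. They commute, because multiplications of $\nu$ commute and the dependence on the variables $y$ is smooth near zero. The quotient rule gives

$$
\partial_aG_q(\nu)=L_aG_{q+1}(\nu). \tag{A.1}
$$

Here $L_a$ multiplies a signed measure on $\mathcal Z^{q+1}$ by $\sum_{c\le q}a(z_c)-q\,a(z_{q+1})$ and then integrates out $z_{q+1}$. The map $L_a$ does not depend on $\nu$, is linear in $a$, and has norm at most $2q\|a\|_\infty$.

Fix an integer $n\ge2$ and put $\rho=1/(8n)$. To each $\ell$ we attach the functions

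$$
v=\ell-1,\quad a=\max\{-\rho,\min\{v,\rho\}\},\quad w=|v|/\rho,\quad s=\min\{w,1\},\quad t=w-s,
$$

and the remainder operator $Q_\ell=T_\ell-\mathrm{Id}-\partial_a$. Note that $|a|=\rho s$ and $|v-a|=\rho t$.

For $\gamma>0$, call a jointly measurable random function $\ell$ *$\gamma$-weak* if

$$\mathbb E[s(z)^2+t(z)]\le\gamma\quad\text{for every }z.$$

In that case $\mathbb E[s(z)s(z')]\le\gamma$ for all $z,z'$, by Cauchy–Schwarz. Also $\sup_z\mathbb E\ell(z)<\infty$, so products of independent weak functions are almost surely $\nu$-integrable.

**Lemma 1.** *Let $\ell_1,\dots,\ell_k$ be independent and $\gamma$-weak, and write $Q_i=Q_{\ell_i}$. If $q\ge1$ and $q+k\le n$, then for every $\nu$,*

$$
\mathbb E\,\|Q_1\cdots Q_kG_q(\nu)\|\le2^q(60n\gamma)^k .
$$

*Proof.* We use induction on $k$. The case $k=0$ is immediate. Let $k\ge1$ and normalize $\nu$ to be a probability measure. For $U\subseteq\{1,\dots,k\}$ put $m_U=\int w_U\,\mathrm d\nu$, so $m_\emptyset=1$. Define the events

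$$
\Omega=\{m_U\le1\text{ for all }U\},\qquad 
\Omega_U=\{m_U>1,\ m_V\le1\text{ for all }V\subsetneq U\}\quad(U\ne\emptyset).
$$

They cover the probability space, and $\Omega_U$ depends only on $(\ell_i)_{i\in U}$.

*Step 1: $\mathbb P(\Omega_U)\le(8\gamma)^{|U|}$.* Write $m_U=\sum_{V\subseteq U}g_V$, where $g_V=\int t_Vs_{U\setminus V}\,\mathrm d\nu$. On $\Omega_U$, some $g_V$ exceeds $2^{-|U|}$. For $V=U$ this has probability at most $(2\gamma)^{|U|}$, by Markov's inequality. For $V\subsetneq U$, integrating first over the indices in $U\setminus V$ gives

$$
\mathbb E\big[g_V^2\,1\{m_V\le1\}\big]
\le\gamma^{|U\setminus V|}\,\mathbb E\Big[\Big(\int t_V\,\mathrm d\nu\Big)^21\{m_V\le1\}\Big]
\le\gamma^{|U\setminus V|}\,\mathbb E\int t_V\,\mathrm d\nu\le\gamma^{|U|}.
$$

The middle inequality uses $\int t_V\,\mathrm d\nu\le m_V$. Therefore $\mathbb P(\Omega_U,\ g_V>2^{-|U|})\le(4\gamma)^{|U|}$. Summing over the $2^{|U|}$ sets $V$ proves the claim.

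*Step 2: the contribution of the events $\Omega_U$.* Expand $\prod_{i\in U}Q_i$ and use (A.1). This writes $Q_1\cdots Q_kG_q(\nu)$ as a sum of $3^{|U|}$ terms

$$
\pm\Big(\prod_{i\in W}L_{a_i}\Big)\Big(\prod_{i\notin U}Q_i\Big)G_{q+|W|}(\ell_V\nu),
$$

indexed by disjoint sets $V,W\subseteq U$. Each $L_{a_i}$ has norm at most $2n\rho=1/4$.

Condition on $(\ell_i)_{i\in U}$. Since $q+|W|+k-|U|\le n$, the induction hypothesis applies to the measure $\ell_V\nu$. Each term thus has conditional expected norm at most $4^{-|W|}2^{q+|W|}(60n\gamma)^{k-|U|}$. By Step 1, the events $\Omega_U$ together contribute at most

$$
2^q(60n\gamma)^k\sum_{U\ne\emptyset}\Big(\frac{24}{60n}\Big)^{|U|}
\le 2^q(60n\gamma)^k(e^{2/5}-1)\le\tfrac12\,2^q(60n\gamma)^k. \tag{A.2}
$$

*Step 3: expansion on $\Omega$.* On $\Omega$, for any functions with $|u_i|\le|v_i|$ and $u_i\ge-1$, expanding the numerator and the normalizing constant gives

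$$
G_q\Big(\prod_i(1+u_i)\,\nu\Big)=\sum_{l\ge0}\binom{-q}{l}\sum_{U_1,\dots,U_{q+l}}(u_{U_1}\nu)\otimes\cdots\otimes(u_{U_q}\nu)\prod_{c>q}\int u_{U_c}\,\mathrm d\nu .
$$

The sets $U_c$ are arbitrary for $c\le q$ and nonempty for $c>q$. The series converges absolutely and uniformly in such $u$, since $\sum_{U\neq\emptyset}\int|u_U|\,\mathrm d\nu\le(1+\rho)^k-1<1$.

We may therefore apply the $Q_i$ term by term, taking $u_i$ to be $v_i$, $0$, or $y_ia_i$ with $|y_i|\le1$. In a given term, let $d_i$ be the number of sets $U_c$ that contain $i$. The operator $Q_i$ acts as follows:

- if $d_i=0$, it removes the term;
- if $d_i=1$, it substitutes $u_i=v_i-a_i$;
- if $d_i\ge2$, it substitutes $u_i=v_i$.

A surviving term has norm at most $\big|\binom{-q}l\big|\,\rho^{\sum_id_i}\,\Xi$, where

$$
\Xi=\int\prod_{i=1}^k\chi_i\;\mathrm d\nu^{\otimes(q+l)},\qquad
\chi_i=\begin{cases}t_i(z_c)&\text{if }d_i=1\text{ and }i\in U_c,\\[2pt] \prod_{c:\,i\in U_c}w_i(z_c)&\text{if }d_i\ge2.\end{cases}
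$$

*Step 4: $\mathbb E[1_\Omega\Xi]\le\gamma^k2^{\sum_id_i}$.* For each $i$ with $d_i\ge2$, use the following identity, in which $c,c'$ range over the indices of the sets containing $i$:

$$
\prod_cw_i(z_c)=\prod_cs_i(z_c)+\sum_c\Big(\prod_{c'<c}s_i(z_{c'})\Big)\,t_i(z_c)\prod_{c'>c}w_i(z_{c'}).
$$

This splits $\Xi$ into at most $\prod_i(d_i+1)\le2^{\sum_id_i}$ pieces. Fix one piece. Each index $i$ either has only factors $s_i$, at least two of them, or has exactly one factor $t_i$, at a position $c(i)$. Among indices of the second kind, let

$$F_c=\{i:c(i)=c\},\qquad O_c=\{i\in U_c:c(i)<c\}.$$

Bound $1_\Omega$ by $\prod_c1\{m_{O_c}\le1\}$. Indices of the first kind do not occur in these indicators, and integrating each of them out gives a factor at most $\gamma$. Bound all remaining factors $s_i$ by one. We are left with

$$
\mathbb E\prod_{c=1}^{q+l}\Big[1\{m_{O_c}\le1\}\int t_{F_c}w_{O_c}\,\mathrm d\nu\Big].
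$$

The $c$-th bracket depends only on indices in $F_1\cup\dots\cup F_c$. Given those in $F_1\cup\dots\cup F_{c-1}$, its expectation is at most $\gamma^{|F_c|}m_{O_c}1\{m_{O_c}\le1\}\le\gamma^{|F_c|}$. Integrating in decreasing order of $c$ shows that the piece contributes at most $\gamma^k$ in all. This proves the claim.

*Step 5: summation.* Let $\beta=(1+2\rho)^k\le e^{1/4}<4/3$. By Steps 3 and 4, the event $\Omega$ contributes at most

$$
\gamma^k\beta^q\sum_{l\ge0}\Big|\binom{-q}l\Big|(\beta-1)^l=\gamma^k\Big(\frac\beta{2-\beta}\Big)^q\le2^q\gamma^k .
$$

Adding (A.2) completes the induction. ∎

### A.2 Localizing the marginal likelihood

Draw $(Z,X)$ from a model with $J(p)\le J$. Define

$$
\ell_j(z)=\frac{p_j(X_j\mid z)}{p_j(X_j\mid Z)},\qquad 
Y_{\mathcal R}=\int\ell_{\mathcal R}\,\mathrm d\pi=\frac{p(X_{\mathcal R})}{p(X_{\mathcal R}\mid Z)},\qquad 
g(r)=\mathbb E_{|\mathcal R|=r}\log Y_{\mathcal R}.
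$$

The last expectation is over $\mathcal R$ only. Almost surely,

$$
f(r)=g(r)+\frac rD\log p(X\mid Z). \tag{A.3}
$$

We have $\mathbb EY_{\mathcal R}\le1$. Rényi divergence does not increase under marginalization (van Erven and Harremoës, 2014), so $\mathbb EY_{\mathcal R}^{-1/2}\le e^{J/2}$. Markov's inequality then gives, for every $\mathcal R$ and $u\ge 0$,

$$
\mathbb P(\log Y_{\mathcal R}>u)\le e^{-u},\qquad 
\mathbb P(\log Y_{\mathcal R}<-u)\le e^{(J-u)/2},\qquad 
\|\log Y_{\mathcal R}\|_{L^3}\le C(1+J). \tag{A.4}
$$

Let $h_j(z,z')=1-\int\sqrt{p_j(\cdot\mid z)\,p_j(\cdot\mid z')}$ and $\bar h=\frac1D\sum_jh_j$. Fix $B\ge\max\{4J,16\}$ and an integer $r_0$ with $1\le r_0<D$. Set

$$
\mathcal N=\{z:\bar h(z,Z)\le B/r_0\},\qquad Y'_{\mathcal R}=\int_{\mathcal N}\ell_{\mathcal R}\,\mathrm d\pi .
$$

We replace the logarithm by the function

$$
\varphi(y)=\log(y+e^{-B})-\log(1+ye^{-B})=B-\int_{-B}^B\frac{e^u}{y+e^u}\,\mathrm du, \tag{A.5}
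$$

which satisfies $|\varphi|\le B$. Put $\tilde g(r)=\mathbb E_{|\mathcal R|=r}\,\varphi(Y'_{\mathcal R})$.

**Lemma 2.** *For $r_0\le r\le D$, we have $\mathbb E|g(r)-\tilde g(r)|\le CBe^{-B/32}$.*

*Proof.* Let $\mathcal R$ be uniform of size $r$. Draw $Z'$ from the posterior given $X_{\mathcal R}$, conditionally independently of $Z$. Then

$$\mathbb E[1-Y'_{\mathcal R}/Y_{\mathcal R}]=\mathbb P\big(\bar h(Z',Z)>B/r_0\big).$$

Both $(Z,X_{\mathcal R})$ and $(Z',X_{\mathcal R})$ follow the model. By (A.4), outside an event of probability $2e^{-B/8}$, both $p(X_{\mathcal R}\mid Z)$ and $p(X_{\mathcal R}\mid Z')$ are at most $e^{B/2}p(X_{\mathcal R})$. Where this holds, the density of $(Z,Z',X_{\mathcal R})$ with respect to $\pi\otimes\pi\otimes\mathrm dx_{\mathcal R}$ satisfies

$$
\frac{p(x_{\mathcal R}\mid z)\,p(x_{\mathcal R}\mid z')}{p(x_{\mathcal R})}\le e^{B/2}\sqrt{p(x_{\mathcal R}\mid z)\,p(x_{\mathcal R}\mid z')}.
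$$

The square root integrates to $\prod_{j\in\mathcal R}(1-h_j)$. By Maclaurin's inequality, the average of this product over $\mathcal R$ is at most $(1-\bar h)^r$, which is at most $e^{-B}$ when $\bar h>B/r_0$. Hence $\mathbb E[1-Y'_{\mathcal R}/Y_{\mathcal R}]\le3e^{-B/8}$.

Let $\delta=e^{-B/16}\le1/e$. By Markov's inequality and (A.4), with probability at least $1-5\delta$ we have both $Y'_{\mathcal R}\ge(1-\delta)Y_{\mathcal R}$ and $|\log Y_{\mathcal R}|\le B/2$. On that event, the first form of (A.5) gives $|\varphi(Y'_{\mathcal R})-\log Y_{\mathcal R}|\le3\delta$. By Cauchy–Schwarz and (A.4), the complement contributes at most $CB\sqrt\delta$. ∎

### A.3 High-order differences of the score curve

**Lemma 3.** *Let $d=\min\{r_0,D-r_0\}$. For integers $k\ge1$ and $r\ge r_0$ with $r+k\le r_0+d/2$,*

$$
\mathbb E|\Delta^k\tilde g(r)|\le4B\,(C_0k^4B/d)^k,
$$

*where $C_0\ge1$ is universal.*

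*Proof.* Take $n=k+1$ and $\rho=1/(8n)$ in Section A.1. Let

$$
b=\Big\lfloor\frac{D-r}k\Big\rfloor\ge\frac{D-r_0}{4k},\qquad \eta=\frac{DB}{r_0b},\qquad\gamma=\frac{12\eta}{\rho^2}.
$$

Then $1/b\le\eta\le8kB/d$.

*Decoupling.* From a uniform permutation of the indices, read off a set $\mathcal R$ of size $r$, followed by disjoint cells $\mathcal C_1,\dots,\mathcal C_k$ of size $b$. Choose $j_i$ uniformly in $\mathcal C_i$, independently. For each $V\subseteq\{1,\dots,k\}$, the set $\mathcal R\cup\{j_i:i\in V\}$ is uniform of size $r+|V|$.

Work on $\mathcal Z=\mathcal N\sqcup\{*\}$, with $\ell_j(*)=1$, and let $\nu_u=\ell_{\mathcal R}\,\pi|_{\mathcal N}+e^u\delta_*$. The integrand of (A.5) at $y=Y'_{\mathcal R\cup\{j_i:i\in V\}}$ is the mass that $G_1(\prod_{i\in V}\ell_{j_i}\,\nu_u)$ gives to $*$. Therefore

$$
\mathbb E|\Delta^k\tilde g(r)|\le\int_{-B}^B\mathbb E\,\Big\|\,\mathbb E_{j_1,\dots,j_k}\prod_{i=1}^k(T_{\ell_{j_i}}-\mathrm{Id})\,G_1(\nu_u)\Big\|\,\mathrm du. \tag{A.6}
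$$

Fix $u$, and condition on $Z$, the permutation and $X_{\mathcal R}$. Then $\nu_u$ is fixed and the remaining tokens are independent.

*Moment bounds.* Fix $z\in\mathcal N$ and write $h_j=h_j(z,Z)$. By the definition of $\mathcal N$, the average of $h_j$ over any cell is at most $\eta$. We have

$$
2h_j=\mathbb E\big(\sqrt{\ell_j(z)}-1\big)^2+\big(1-\mathbb E\ell_j(z)\big),
$$

and both terms on the right are nonnegative. For every $\ell\ge0$ and $v=\ell-1$,

$$\min\{v^2,|v|\}\le(1+\sqrt2)^2(\sqrt\ell-1)^2\le6(\sqrt\ell-1)^2 .$$

Since $s^2+t=\min\{w^2,w\}\le\rho^{-2}\min\{v^2,|v|\}$, it follows that, at the point $z$,

$$
\mathbb E[s_j^2+t_j]\le\frac{12h_j}{\rho^2},\qquad \mathbb Ea_j^2\le12h_j,\qquad|\mathbb Ea_j|\le|\mathbb Ev_j|+\rho\,\mathbb Et_j\le\frac{14h_j}\rho .
$$

At the point $*$ all these functions vanish. So $\ell_{j_1},\dots,\ell_{j_k}$, with both the indices and the tokens random, are independent and $\gamma$-weak. Moreover, the cell average $\bar a_i=\frac1b\sum_{j\in\mathcal C_i}a_j$ satisfies

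$$
\mathbb E|\bar a_i(z)|\le\frac{14\eta}\rho+\sqrt{\frac{12\eta}b}\le\frac{18\eta}\rho=\frac32\rho\gamma. \tag{A.7}
$$

*Expansion.* We have $\mathbb E_{j_i}(T_{\ell_{j_i}}-\mathrm{Id})=\partial_{\bar a_i}+\mathbb E_{j_i}Q_{\ell_{j_i}}$. By (A.1), the measure inside the norm in (A.6) is the sum, over $W\subseteq\{1,\dots,k\}$, of

$$
\Big(\prod_{i\in W}L_{\bar a_i}\Big)\sigma_W,\qquad\text{where}\quad\sigma_W=\mathbb E_{(j_i)_{i\notin W}}\Big(\prod_{i\notin W}Q_{\ell_{j_i}}\Big)G_{1+|W|}(\nu_u).
$$

Lemma 1 and the triangle inequality give $\mathbb E\|\sigma_W\|\le2^{1+|W|}(60n\gamma)^{k-|W|}$.

The maps $L_{\bar a_i}$ multiply $\sigma_W$ by $|W|$ functions and then take a marginal. These functions depend on distinct cells, so they are independent of one another and of $\sigma_W$. By (A.7), each has expected absolute value at most $2n\cdot\frac32\rho\gamma\le\gamma$ at every point. By Fubini's theorem, the term indexed by $W$ has expected norm at most $\gamma^{|W|}\mathbb E\|\sigma_W\|$.

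Summing over $W$ gives $2(2\gamma+60n\gamma)^k\le2(61n\gamma)^k$. Finally, $n\gamma=768n^3\eta\le Ck^4B/d$, and (A.6) yields the lemma. ∎

### A.4 The schedule

If $J>D$, take $\omega\equiv1$ and use (1). Otherwise set

$$
B=4J+C_1\Lambda,\qquad k=\lceil C_1\Lambda\rceil,\qquad\Gamma=2eC_0k^3B,
$$

where $C_1\ge16$ is a universal constant fixed below. Write $d(r)=\min\{r,D-r\}$.

**Blocks.** Partition the visible sizes $\{0,\dots,D-1\}$ from left to right. The block that starts at $r_0$ has length $H=\max\{1,\lfloor d(r_0)/\Gamma\rfloor\}$, so it stays within the range.

We have $H\ge\max\{1,d(r_0)\}/(2\Gamma)$, and $1+d(r)\le2\max\{1,d(r_0)\}$ on the block. Each block therefore contributes at least $1/(4\Gamma)$ to the sum $\sum_r1/(1+d(r))\le2(1+\log D)$. Hence there are at most $8\Gamma(1+\log D)$ blocks.

**Weights.** On a block with $H\le k$, set $\alpha_r=1$. On a longer block, apply Carathéodory's theorem for cones to the vectors $(1,r,\dots,r^{k-2})\in\mathbb R^{k-1}$. It gives weights $\alpha_r\ge0$, at most $k-1$ of them nonzero, such that

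$$
\sum_{r\in\text{block}}\alpha_rr^i=\sum_{r\in\text{block}}r^i\qquad(0\le i\le k-2).
$$

Put $\omega_{D-r}=\alpha_r$. This is a schedule that depends only on $(D,J,\varepsilon)$. The number of sizes it uses is at most

$$8k\Gamma(1+\log D)\le C(J+\Lambda)\Lambda^4\log D.$$

**Error.** By (1) and (A.3), and because the weights sum to $D$,

$$
\log p(X)-\mathcal L^\omega_p(X)=\sum_{r=0}^{D-1}(1-\alpha_r)\Delta f(r)=\sum_{r=0}^{D-1}(1-\alpha_r)\Delta g(r). \tag{A.8}
$$

Blocks with $H\le k$ contribute zero. Consider a longer block, let $d=d(r_0)$, and define $\tilde g$ using its starting point $r_0$. Here $H\le d/\Gamma\le d/2$, and $\sum|1-\alpha_r|\le2H$ over the block. By Lemma 2, replacing $g$ by $\tilde g$ costs at most $CHBe^{-B/32}$ in $L^1$.

For $0\le m<H$, Newton's formula with remainder reads

$$
\Delta\tilde g(r_0+m)=\sum_{i=0}^{k-2}\binom mi\Delta^{i+1}\tilde g(r_0)+\sum_{y=0}^{m-k+1}\binom{m-1-y}{k-2}\Delta^k\tilde g(r_0+y).
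$$

The first sum is a polynomial in $m$ of degree at most $k-2$, so it cancels in (A.8). The coefficients of the second sum add up to $\binom m{k-1}\le H^{k-1}/(k-1)!$. Since $y+k\le H\le d/2$, Lemma 3 applies to each of its terms. The contribution of $\tilde g$ on this block therefore has $L^1$ norm at most

$$
\frac{2H^k}{(k-1)!}\cdot4B\Big(\frac{C_0k^4B}d\Big)^k\le8kB\Big(\frac{eC_0k^3BH}d\Big)^k\le8kB\,2^{-k}.
$$

Summing over the blocks gives

$$
\mathbb E\big|\log p(X)-\mathcal L^\omega_p(X)\big|\le8DkB\,2^{-k}+CDB\,e^{-B/32}.
$$

We have $\Lambda>1$, $D/\varepsilon\le e^\Lambda$, and $C_1\Lambda\le k,B\le(4+C_1)e^\Lambda$. The constant $C$ in the last display does not depend on $C_1$. So the right-hand side is at most $\varepsilon$ for a large enough universal $C_1$. This proves Proposition 1. ∎

## B Proofs of Corollary 1 and Proposition 2

**Corollary 1.** We may assume $J\le D$, since otherwise $\omega\equiv1$ works. Let $\mathcal E=\log p-\mathcal L^\omega_p$. For any schedule, (A.4) and (A.8) give $\|\mathcal E\|_{L^3(p)}\le C_2D^2$, with $C_2\ge1$ universal. Apply Proposition 1 with accuracy $\varepsilon'=\varepsilon^4e^{-2A}(C_2D^2)^{-3}$. By Cauchy–Schwarz and interpolation of $L^p$ norms,

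$$
\mathbb E_{p_*}|\mathcal E|\le e^{A/2}\|\mathcal E\|_{L^2(p)}\le e^{A/2}\|\mathcal E\|_{L^1(p)}^{1/4}\|\mathcal E\|_{L^3(p)}^{3/4}\le\varepsilon .
$$

The count follows from $\log(2D/\varepsilon')\le C(A+\log(2D/\varepsilon))$.

For the derivative bound, let $\mathcal E_y$ be the error for $p_{\theta+yu}$. The first equality in (A.8) gives $\mathbb E_{p_*}|\partial_y^2\mathcal E_y|\le4D\kappa$. The claim follows by taking expected absolute values in Taylor's formula

$$
\partial_y\mathcal E_y\big|_{y=0}=\frac{\mathcal E_\tau-\mathcal E_0}\tau-\frac1\tau\int_0^\tau(\tau-y)\,\partial_y^2\mathcal E_y\,\mathrm dy .\qquad∎
$$

**Proposition 2.** (a) Since $p(X\mid Z)/p(X)\le1/\pi(Z)$, we have $e^{J(p)/2}\le\sum_z\sqrt{\pi(z)}\le\sqrt N$.

(b) Fix $z$, and let $z'\sim\mu_z=\mathcal N(z,\sigma^2I_K)$ with $\sigma^2=1/(1+\lambda^2)$. Jensen's inequality gives

$$\log p(x)\ge\mathbb E_{z'}\log p(x\mid z')-\mathrm{KL}(\mu_z\|\pi),\qquad \mathrm{KL}(\mu_z\|\pi)=\tfrac12|z|^2+\tfrac K2(\sigma^2-1-\log\sigma^2).$$

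Let $\zeta=\xi(z)-\mathbb E_{z'}\xi(z')$. Then $|\zeta|^2\le\mathbb E_{z'}|\xi(z)-\xi(z')|^2\le\lambda^2\sigma^2K\le K$. Expanding $\psi$ around $\xi(z)$ and using $\nabla^2\psi\preceq I$, we obtain

$$
\log\frac{p(x\mid z)}{p(x)}\le\frac{|z|^2}2+\frac K2\log(1+\lambda^2)+\big\langle\zeta,\,T(x)-\nabla\psi(\xi(z))\big\rangle .
$$

The same Hessian bound shows that, given $Z=z$, the exponential of half the last term has mean at most $e^{|\zeta|^2/8}\le e^{K/8}$. Also $\mathbb Ee^{|Z|^2/4}=2^{K/2}$. Hence $J(p)\le\frac K2\log(1+\lambda^2)+K\log2+K/4$, and $\log 2+1/4<1$. ∎

## C Proof of Proposition 3

**(a)** Choose a prime $P$ with $D\le P\le2D$. For $0\le d\le D$, let $Z$ be a uniform polynomial of degree less than $d$ over $\mathbb F_P$, with $Z=0$ if $d=0$. Let $X_j=Z(j)$. Any $d$ tokens are independent and uniform, and they determine $Z$. Thus $J(p)=d\log P$ and, almost surely,

$$
\log p(X)=-d\log P,\qquad\mathcal S(X;D-r)=-1\{r<d\}\log P .
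$$

Suppose $D-r\notin\mathcal I$ for some $0\le r<\min\{D,\lfloor J/\log(2D)\rfloor\}$. The models with $d=r$ and $d=r+1$ both satisfy $J(p)\le J$, and they have the same scores on $\mathcal I$. Their log-likelihoods differ by $\log P$. The estimator therefore has error at least $\frac12\log D$ on one of them, a contradiction.

**(b)** Let $\beta=3\varepsilon/\log P<1$. With probability $\beta$, use the model from (a). Otherwise use an extra latent state in which every token is a new blank symbol. Then $I(Z;X)\le\log2+\beta d\log P\le1+3\varepsilon d$. On non-blank observations,

$$
\log p(X)=\log\beta-d\log P,\qquad\mathcal S(X;D-r)=1\{r=0\}\log\beta-1\{r<d\}\log P .
$$

Suppose $D-r\notin\mathcal I$ for some $0\le r<\min\{D,\lfloor(I_0-1)/(3\varepsilon)\rfloor\}$. Comparing $d=r$ with $d=r+1$ as before forces an error of at least $\frac12\beta\log P=\frac32\varepsilon$ on one of the two models, a contradiction.

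**(c)** By (1), the error equals $\sum_r(1-\omega_{D-r})\Delta f(r)$. Since $f(0)=0$, this is a linear functional of $(f(1),\dots,f(D))$.

Take $x=(1,\dots,1)$, two equally likely components, $L>0$ and $d\in\{1,\dots,D\}$. In the first component, each token equals one with probability $e^{-L}$. In the second, the first token equals one with probability $e^{-Ld}$ and all other tokens equal one surely. Then

$$
p(x_{\mathcal R})=\tfrac12e^{-L|\mathcal R|}+\tfrac12e^{-Ld\,1\{1\in\mathcal R\}},\qquad\lim_{L\to\infty}\frac{f(r)}L=-\frac rD\min\{r,d\}.
$$

A bounded error forces the functional to vanish on the $D$ vectors $(r\min\{r,d\})_{r=1}^D$. These form a basis, because the matrix $(\min\{r,d\})_{r,d}$ has determinant one. The functional is therefore zero. Since the $D$ differences $\Delta f(r)$ are independent linear coordinates on $\mathbb R^D$, every $\omega_M$ equals one. ∎
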